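# Spline Estimation for Panel Count Data: Minimax Rates Under General Observation Schemes

Claude

*Autonomous unpublished manuscript*

For panel count data with mean model $E\{\mathbb N(t)|Z\}=\Lambda_0(t)\exp(\beta_0^TZ)$, Lu, Zhang, and Huang (2009) bounded the error of the spline likelihood estimator by $n^{-r/(2r+1)}$ when $\Lambda_0$ has $r$ derivatives and the visits are separated and bounded in number. We determine the minimax risk over Sobolev balls of integer order $r\ge2$ with no separation, density, or bound on the number of visits. We assume bounded covariates that are nondegenerate given a visit time, a baseline slope bounded below, and a variance bound for the count increments. One estimator attains this risk, up to constants, without knowing the visit distribution or $r$. The rate is never slower than $n^{-r/(2r+1)}$, and for visits that are well spread it is an explicit function of the gaps between them. With two visits whose gap has density of order $x^{\kappa-1}$, $0<\kappa<1$, it is $n^{-r/(2r+\kappa)}$. Under a Lipschitz condition on the visit density, the original spline likelihood estimator with suitably many knots also converges at this faster rate.

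KEY WORDS: Counting process; Minimax risk; Monotone polynomial splines; Observation scheme; Proportional mean model; Rate of convergence.

## 1. INTRODUCTION

Recurrent events in a follow-up study are often recorded only at clinic visits. The investigator then learns how many events fell between two visits, but not when they happened. Such records are called panel count data. In the Veterans Administration bladder tumor trial, for instance, new tumors were counted at visits whose number and spacing differed widely among patients. It is natural to ask how the visit pattern limits the accuracy of estimation.

The usual regression model for these data is
$$E\{\mathbb N(t)|Z\}=\Lambda_0(t)\exp(\beta_0^TZ).\tag{1}$$
Wellner and Zhang (2007) estimated $\Lambda_0$ by a step function using Poisson working likelihoods and obtained the $L_2$ rate $n^{-1/3}$. Lu, Zhang, and Huang (2009), hereafter LZH, used monotone splines and obtained $n^{-r/(2r+1)}$ when $\Lambda_0$ has a bounded $r$th derivative. For the full likelihood, both papers require separated visits, a bounded number of visits, and an exponential moment. Spline methods have since been developed for overdispersion (Hua, Zhang, and Tu, 2014), smooth functionals (Zhao and Zhang, 2017), and penalized estimating equations (Lu, 2024). Separation and exponential moments remain in the recent treatment of time-varying covariates by Sun et al. (2026). We know of no earlier description of the minimax rate in (1) as a function of the visit distribution.

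Neighboring problems suggest that this dependence matters. For interval-censored data, Birgé (1999) showed that nonseparated inspections improve the rate $n^{-1/3}$ to $(n\log n)^{-1/3}$; see also Groeneboom and Ketelaars (2011). Cai and Yuan (2011) found how the rate for the mean of noisy curves depends on the sampling frequency. For linear models with ellipsoidal constraints, minimax risks are described by matrix variational problems (Juditsky and Nemirovski, 2018; Pathak, Wainwright, and Xiao, 2024). Our rate functional and smoothing step adapt that idea to dependent counts, an unknown regression parameter, and a loss that depends on the unknown design.

In this article we strengthen the rate theorem of LZH in three ways, under conditions C1–C3 below, which are those listed in the abstract.

1. We find the minimax risk for every observation scheme when $r\ge 2$, together with an adaptive estimator that attains it. The constants do not depend on the scheme, which may therefore change with $n$.
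2. For well-spread visits (C4–C5) and every $r\geq1$, we compute the risk from the gap distribution. The LZH rate is optimal for separated visits, but clustered or frequent visits improve it by a power of $n$.
3. For a family of nonseparated schemes (C6) and $r\ge2$, we show that the LZH likelihood estimator itself has the improved rate.

Section 2 defines the estimators and Section 3 states the results. Section 4 works out four schemes, and Section 5 discusses limitations. All proofs of the theorems are in the Appendix.

## 2. TWO SPLINE SEMIPARAMETRIC METHODS

Rescale time to $[0,1]$. A subject has a covariate $Z\in\mathbb R^d$ and a counting process $\mathbb N$ observed at $0=T_0<T_1<\cdots<T_K\le1$, where $1\le K<\infty$. Given $Z$, the pair $(K,T)$ is independent of $\mathbb N$. The law $G$ of $(K,T,Z)$ is the *observation scheme*. We observe $n$ independent subjects. Write $\Delta_jT=T_j-T_{j-1}$ and $\Delta_jf=f(T_j)-f(T_{j-1})$, always with $f(0)=0$, and write $\Delta_{ij}$ for subject $i$.

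When all visits lie in $[\sigma,1]$ with $\sigma>0$, the LZH estimator $\hat\vartheta_n=(\hat\beta_n,\hat\Lambda_n)$ maximizes
$$\sum_{i=1}^n\sum_{j=1}^{K_i}\left\{\Delta_{ij}\mathbb N_i\,(\log\Delta_{ij}\Lambda+\beta^TZ_i)-e^{\beta^TZ_i}\Delta_{ij}\Lambda\right\}.\tag{2}$$
Here $|\beta|\le L$, and $\log\Lambda$ is a spline of order $l$ on $q$ equal subintervals of $[\sigma,1]$ with nondecreasing B-spline coefficients.

The second method is designed for general schemes. For an integer $r\geq 1$, let $\mathbb H_r$ be the Sobolev space of functions on $[0,1]$ with $f(0)=0$ and norm
$$\|f\|_r^2=\sum_{k=1}^{r-1}f^{(k)}(0)^2+\int_0^1f^{(r)}(t)^2dt.$$
Let $U$ be one of $T_1,\ldots,T_K$ chosen uniformly at random, and let $\mu$ be its law. Thus
$$\|f\|_\mu^2=E\Big\{K^{-1}\sum_{j=1}^Kf(T_j)^2\Big\}.$$
Define $\|f\|_{\mu_n}^2$ by replacing this expectation with the sample average. The inputs of the method are the bound $L$ and a largest order $\bar r$.

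S0: (**Regression parameter**) Sort the subjects by $U_i$, breaking ties by index, and form disjoint consecutive pairs $(i,i')$. With $N_i=\mathbb N_i(U_i)$, let $\check\beta$ maximize, over $|\beta|\le L$,
$$Q(\beta)=\sum_{(i,i')}\left\{N_i\beta^TZ_i+N_{i'}\beta^TZ_{i'}-(N_i+N_{i'})\log(e^{\beta^TZ_i}+e^{\beta^TZ_{i'}})\right\}.$$

S1: (**Pilot spline**) Let $\tilde\Lambda$ minimize, over $\mathbb H_1$,
$$\sum_{i,j}\frac{(e^{-\check\beta^TZ_i}\Delta_{ij}\mathbb N_i-\Delta_{ij}f)^2}{\Delta_{ij}T}+\|f\|_1^2.$$
This is a linear spline with knots at the visit times.

S2: (**Smoothing weights**) Let $\mathbf f$ be the vector of values of $f$ at the distinct visit times in the sample. Define symmetric matrices by
$$\mathbf f^TM\mathbf f=\|f\|_{\mu_n}^2,\qquad \mathbf f^T\Omega_r\mathbf f=\min_{g:\,\mathbf g=\mathbf f}\|g\|_r^2,\qquad \mathbf f^TB\mathbf f=\mathbf f^T\Omega_1\mathbf f+\sum_{i,j}\frac{(\Delta_{ij}f)^2}{\Delta_{ij}T}.$$
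Solve $(M-\lambda\Omega_r)v_k=\tau_kBv_k$ with $B$-orthonormal $v_k$. The sum $\sum_k\tau_k^+$ of positive parts is continuous and nonincreasing in $\lambda$, and is positive at $0$. Let $\check\lambda>0$ be the root of $\sum_k\tau_k^+=\lambda$. At this root put $\|f\|_W^2=\sum_k\tau_k^+(v_k^TB\mathbf f)^2$.

S3: (**Monotone smoothing spline**) Let $\check\Lambda^{(r)}$ minimize $\|\tilde\Lambda-f\|_W^2+\check\lambda\|f\|_r^2$ over nondecreasing $f\in\mathbb H_r$ with $f(1)\le2L$.

S4: (**Choice of order**) Run S0–S3 on the first $\lceil n/2\rceil$ subjects for $r=1,\ldots,\bar r$. Select the order that minimizes $\sum\{e^{-\check\beta^TZ_i}N_i-\check\Lambda^{(r)}(U_i)\}^2$ over the remaining subjects. Call the resulting estimator $\check\vartheta_n=(\check\beta_n,\check\Lambda_n)$.

Step S0 combines the conditional Poisson likelihood of Hausman, Hall, and Griliches (1984) with differencing of neighbors (Yatchew, 1997).

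## 3. ASYMPTOTIC RESULTS

We use the metric
$$d_0^2(\vartheta,\vartheta_0)=|\beta-\beta_0|^2+\|\Lambda-\Lambda_0\|_\mu^2.$$
When $K$ is bounded, it is equivalent to both metrics $d_1$ and $d_2$ of LZH. Fix $L\ge2$.

C1: $|Z|\le L$, and $E\{U\operatorname{Var}(Z|U)\}\succeq L^{-1}I$.

C2: Model (1) holds with $|\beta_0|<L$, $\|\Lambda_0\|_r\le L$, and $\Lambda_0'\ge1/L$.

C3: $\operatorname{Var}(\sum_ja_j\Delta_j\mathbb N\mid K,T,Z)\le L\sum_ja_j^2\Delta_jT$ for all real $a_1,\ldots,a_K$.

Remark 1. For $L$ large enough, C1 and C2 follow from the conditions of the LZH rate theorem. For separated visits, C3 holds whenever $E\{\mathbb N(1)^2|Z\}$ is bounded. For arbitrary visits and bounded $\Lambda_0'$, it holds for Poisson processes and for mixed Poisson processes with bounded conditional frailty variance. It also holds for bounded processes, because $(\sum a_j\Delta_j\mathbb N)^2\le\mathbb N(1)\sum a_j^2\Delta_j\mathbb N$.

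Let $\mathcal P_r(G)$ be the set of laws with scheme $G$ that satisfy C2 and C3. Put
$$\mathcal I(f)=E\sum_{j=1}^K(\Delta_jf)^2/\Delta_jT.$$
For a finite family $f_1,\ldots,f_p$, write $f_a=\sum a_kf_k$. Call the family *admissible* if
$$\sum_k\|f_k\|_r^2\le1\qquad\text{and}\qquad n\,\mathcal I(f_a)\le|a|^2\quad\text{for all }a\in\mathbb R^p.$$
Define $\rho_n=\rho_n(G,r)$ by
$$\rho_n^2=\sup\Big\{\sum_k\|f_k\|_\mu^2:\ (f_k)\text{ is admissible}\Big\}.\tag{3}$$
In Theorems 1 and 2, the constants in $\lesssim$ and $\asymp$ depend only on $L$, $d$, and $\bar r$.

**Theorem 1 (Minimax Rate).** Let $n\ge4$ and $1\le r\le\bar r$, and let $G$ be any scheme satisfying C1.

(a) $\displaystyle\sup_{\mathcal P_r(G)}E\,d_0^2(\check\vartheta_n,\vartheta_0)\lesssim\rho_n^2$.

(b) If $r\ge2$, every estimator $\bar\vartheta$, even one that uses $G$, satisfies $\displaystyle\sup_{\mathcal P_r(G)}E\,d_0^2(\bar\vartheta,\vartheta_0)\ge\rho_n^2/160$.

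(c) $n^{-1/2}\lesssim\rho_n\lesssim n^{-r/(2r+1)}$.

Remark 2. By (a) and (c), the LZH rate is attainable without separation, a bound on $K$, a lower bound on $T_1$, or exponential moments. Inequality (A5) below also shows that, for known $r$, any root-$n$ consistent estimator with values in $\{|\beta|\le L\}$ may replace S0, with $d_0=O_p(\rho_n)$. Thus one may keep the likelihood estimator of $\beta_0$ wherever it is root-$n$ consistent.

To evaluate (3), define
$$\Psi(q)=E\sum_{j=1}^K\min\{q^2\Delta_jT,\ 1/\Delta_jT\},\qquad q\ge1.$$
The *pair measure* of a set $A$ is $E\sum_{j\ge2}1\{(T_{j-1},T_j)\in A\}$. The next two conditions say that the visits, and the short gaps, occur throughout the study window.

C4: $\mu$ is supported on $O=[\sigma,1]$, $\sigma\ge0$, with a density between $1/L$ and $L$.

C5: For some nonincreasing $\gamma\ge0$, the pair measure dominates $\gamma(v-u)\,du\,dv$ on $\{\sigma\le u<v\le1\}$, and for all $q\ge1$,
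$$\Psi(q)\le L\Big\{1+\int_0^{1-\sigma}\min(q^2y,1/y)\gamma(y)\,dy\Big\}.$$

**Theorem 2 (Explicit Rate).** Under C1, C4, and C5, for $n\ge 4$ and $1\le r\le\bar r$,
$$\rho_n^2\asymp\min_{q\in\{1,2,\ldots\}}\Big\{q^{-2r}+\frac1n\sum_{k=1}^q\frac1{\Psi(k)}\Big\}.\tag{4}$$
This is the order of the minimax risk over $\mathcal P_r(G)$, and also over the subclass with $\|\Lambda_0^{(r)}\|_\infty\le L$.

For the likelihood estimator we use one more condition.

C6: $K$ is bounded and $\sigma>0$. For some $0<\kappa\le1$, the pair measure given $Z=z$ has density $w(u,v,z)(v-u)^{\kappa-1}$ on $\{\sigma\le u<v\le1\}$. Uniformly in $z$, the function $w$ is bounded, bounded away from zero, and Lipschitz in $(u,v)$.

**Theorem 3 (Rate of the Spline Likelihood Estimator).** Suppose a fixed law satisfies C1–C4 and C6, with $r\ge2$ and $\Lambda_0^{(r)}$ bounded. Then
$$\rho_n\asymp\begin{cases}n^{-r/(2r+\kappa)},&0<\kappa<1,\\(n\log n)^{-r/(2r+1)},&\kappa=1.\end{cases}\tag{5}$$
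If $l\ge r$ and $q\asymp\rho_n^{-1/r}$, the maximizer of (2) satisfies $d_0(\hat\vartheta_n,\vartheta_0)=O_p(\rho_n)$.

## 4. EXAMPLES: FOUR OBSERVATION SCHEMES

Assume C1 throughout this section.

*Example 1 (Separated visits).* If all gaps exceed $s_0>0$, then $\Psi\asymp1$ and C5 holds with $\gamma=0$. Under C4, (4) gives $\rho_n\asymp n^{-r/(2r+1)}$, so the LZH rate is minimax.

*Example 2 (Two clustered visits).* Let $K=2$, and let $(T_1,T_2)$ be independent of $Z$ with density proportional to $(v-u)^{\kappa-1}$ on $\{1/2\le u<v\le1\}$. Then C4 and C6 hold, and the rate is (5). Its exponent tends to $1/2$ as $\kappa\to0$, although each subject is seen only twice.

*Example 3 (Frequent random visits).* Let the visits be $m\ge2$ ordered uniform points of $[0,1]$, where $m$ may depend on $n$. Each gap has density $m(1-y)^{m-1}$. The pair density is $\gamma(v-u)$ with $\gamma(y)=m(m-1)(1-y)^{m-2}$, so C4 and C5 hold with $L=2$. Integration gives $\Psi(q)\asymp q^2$ for $q\le m$ and $\Psi(q)\asymp m^2\log(eq/m)$ for $q\ge m$. Hence the sum in (4) has order $1+q/\{m^2\log(e+q/m)\}$.

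If $m\ge n^{1/(4r)}$, take $q=\lceil n^{1/(2r)}\rceil$. Otherwise the bias and the $q$-dependent variance term balance at a point where $\log(e+q/m)\asymp\log n$. Uniformly in $m$,
$$\rho_n\asymp n^{-1/2}+(nm^2\log n)^{-r/(2r+1)}.\tag{6}$$

*Example 4 (Frequent regular visits).* Let $T_j=(m+j-1+V)/(2m)$ for $j\le m$, with $V$ uniform on $(0,1)$. A direct evaluation of (3), given in the Appendix, yields
$$\rho_n\asymp n^{-1/2}+(nm)^{-r/(2r+1)}.\tag{7}$$
Thus, for $r\ge2$, root-$n$ estimation of $\Lambda_0$ requires order $n^{1/(2r)}$ regular visits but only order $n^{1/(4r)}(\log n)^{-1/2}$ random visits. Since $\Psi(q)\asymp\min(q,m)^2$ here, (4) can fail without C5.

## 5. FINAL REMARKS AND FURTHER PROBLEMS

Separation excludes the short gaps that carry the most local information about $\Lambda_0$. Formulas (3) and (4) measure that information.

Some questions remain open. The lower bound for completely general schemes concerns Sobolev balls with $r\ge2$; for $r=1$, and for classes with a bounded $r$th derivative, we prove sharpness only under C4 and C5. Theorem 3 needs the number of knots to be matched to $r$ and $\kappa$, and we do not claim that the likelihood estimator is optimal for every scheme. Our results concern rates and give no new limit distribution for the regression parameter.

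## APPENDIX: PROOFS AND TECHNICAL DETAILS

Taylor's formula and the Cauchy–Schwarz inequality give $\|f\|_\infty\le\|f\|_1\le2\|f\|_r$, and $\|f'\|_\infty\le2\|f\|_r$ when $r\ge2$. The Cauchy–Schwarz inequality also gives
$$f(T_k)^2\le\sum_j(\Delta_jf)^2/\Delta_jT,\qquad\text{hence}\qquad\|f\|_\mu^2\le\mathcal I(f).\tag{A1}$$
For any linear functional $\ell$,
$$\sum_k\ell(f_k)^2=\sup_{|a|=1}\ell(f_a)^2.\tag{A2}$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a regular model with information matrix $I(\theta)$ and prior density $\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^p$. The Bayes quadratic risk for $a^T\theta$ is at least
$$|a|^4/\{a^TE I(\theta)\,a+\pi^2|a|^2\}.\tag{A3}$$

Until S4 is considered, S0–S3 are applied to all $n$ subjects. Let $\mathcal G$ be generated by $(K_i,T_i,Z_i,U_i)_{i\le n}$.

**Lemma A1.** There is an event $\mathcal E\in\mathcal G$ with $P(\mathcal E^c)\lesssim1/n$ on which $E(|\check\beta-\beta_0|^2\mid\mathcal G)\lesssim1/n$.

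*Proof.* We may assume $n$ is large. The gradient of $Q$ at $\beta_0$ is
$$\dot Q=\sum_{(i,i')}(Z_i-Z_{i'})\frac{N_ie^{\beta_0^TZ_{i'}}-N_{i'}e^{\beta_0^TZ_i}}{e^{\beta_0^TZ_i}+e^{\beta_0^TZ_{i'}}}.$$
Its conditional mean has norm at most $C\sum|\Lambda_0(U_i)-\Lambda_0(U_{i'})|\le C\Lambda_0(1)$. By C3, $E(|\dot Q|^2\mid\mathcal G)\lesssim n$.

On $|\beta|\le L$ we have $-\ddot Q\succeq cH$, where $H=\sum(N_i+N_{i'})(Z_i-Z_{i'})^{\otimes2}$. By C2, $E(H|\mathcal G)\succeq cH_0$, where $H_0=\sum(U_i+U_{i'})(Z_i-Z_{i'})^{\otimes2}$. Given all the $U_i$, the terms of $H_0$ are independent and bounded, and
$$E(H_0|U_1,\ldots,U_n)\succeq\sum_iU_i\operatorname{Var}(Z|U=U_i)-L^2I.$$
By C1 and two applications of Chebyshev's inequality, $\mathcal E=\{H_0\succeq nI/(2L)\}$ has $P(\mathcal E^c)\lesssim1/n$. On $\mathcal E$, a third application shows that $H\succeq cnI$ except with conditional probability $O(1/n)$. When $H\succeq cnI$, strong concavity gives $|\check\beta-\beta_0|\lesssim|\dot Q|/n$. Otherwise the error is at most $2L$. ∎

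**Lemma A2.** There is a $\mathcal G$-measurable $\xi\ge0$ with $E\xi\lesssim1$ such that, for all $f\in\mathbb H_1$,
$$\|f\|_\mu^2\lesssim\|f\|_{\mu_n}^2+\xi\|f\|_1^2/n,\qquad\|f\|_{\mu_n}^2\lesssim\|f\|_\mu^2+\xi\|f\|_1^2/n.$$

*Proof.* Let $\delta_k=2^{-k}$, $k\geq1$. The unit ball of $\mathbb H_1$ has a uniform $\delta_k/4$-net $\mathcal F_k$ with $\log|\mathcal F_k|\lesssim2^k$ (Birman and Solomjak, 1967). Put $\phi_f=\{K^{-1}\sum_jf(T_j)^2\}^{1/2}$.

For any event $A$, the binomial moment generating function shows that $n\{P(A)/2-\mathbb P_n(A)\}$ and $n\{\mathbb P_n(A)-2P(A)\}$ both have exponential moment at most $1$. Let $\xi_k$ be the maximum of zero and these variables over $A=\{\phi_g>3\delta_k/4\}$, $g\in\mathcal F_k$. By Jensen's inequality, $E\xi_k\le\log(1+2|\mathcal F_k|)\lesssim2^k$.

Since $|\phi_f-\phi_g|\le\|f-g\|_\infty$, every $f$ in the unit ball satisfies
$$P(\phi_f>\delta_k)\le2\mathbb P_n(\phi_f>\delta_k/2)+2\xi_k/n,$$
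and the same holds with $P$ and $\mathbb P_n$ exchanged. Multiply by $\delta_k^2$ and sum, using $\phi_f\le1$. The lemma follows by homogeneity, with $\xi=\sum4^{-k}\xi_k$. ∎

Write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb H_1$. Let $A_if$ interpolate $f$ linearly at $0$ and the visits of subject $i$, and be constant after the last visit. Then $A_i$ is an orthogonal projection with $\|A_if\|_1^2=\sum_j(\Delta_{ij}f)^2/\Delta_{ij}T$. Put $A=EA_1$, $S=\sum_iA_i$, and $R=(I+S)^{-1}$. Note that $\langle f,Af\rangle=\mathcal I(f)$.

**Lemma A3.** $E\check\lambda\lesssim\rho_n^2+1/n$.

*Proof.* Given $g\in\mathbb H_1$, let $u=(I+nA)^{-1}g$ and $D=nA-S$, so that $g=(I+S)u+Du$. Then
$$\langle g,Rg\rangle\le\langle u,(I+S)u\rangle+2\langle u,Du\rangle+\|Du\|_1^2.$$
Here $ED=0$ and $E\|Du\|_1^2\le nE\|A_1u\|_1^2=n\langle u,Au\rangle$. Therefore
$$ER\preceq2(I+nA)^{-1}.\tag{A4}$$

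Keep the $v_k$ in S2 with $\tau_k>0$, and let $s=\sum v_k^T\Omega_rv_k$. The equation for $\check\lambda$ gives $\sum v_k^TMv_k=\check\lambda(1+s)$. Let $f_k$ be the interpolant of $v_k/\sqrt{1+s}$ with least $\mathbb H_r$-norm. Then
$$\sum\|f_k\|_r^2\le1,\qquad\sum\|f_k\|_{\mu_n}^2=\check\lambda,\qquad\langle f_a,(I+S)f_a\rangle\le4|a|^2+|a|^2.$$
By (A2), $\sum\langle f_k,g\rangle^2\le5\langle g,Rg\rangle$.

The operator $E\sum f_k\otimes f_k$ on $\mathbb H_r$ is nonnegative with trace at most $1$. Its spectral decomposition gives nonrandom $h_1,h_2,\ldots$ such that $\sum\|h_\nu\|_r^2\le1$ and $\sum\ell(h_\nu)^2=E\sum\ell(f_k)^2$ for every bounded linear functional $\ell$. By (A4),
$$\sum_\nu\langle h_\nu,g\rangle^2\le10\langle g,(I+nA)^{-1}g\rangle.$$
For a finite combination $h_a$, take $g=(I+nA)h_a$. The Cauchy–Schwarz inequality gives $\langle h_a,g\rangle\le|a|\{10\langle h_a,g\rangle\}^{1/2}$, so $n\mathcal I(h_a)\le10|a|^2$. Thus finite subfamilies of $(h_\nu/\sqrt{10})$ are admissible.

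Taking $\ell$ to be point evaluation and integrating gives $E\sum\|f_k\|_\mu^2=\sum\|h_\nu\|_\mu^2\le10\rho_n^2$. Finally, $\check\lambda\lesssim\sum\|f_k\|_\mu^2+\xi/n$ by Lemma A2. ∎

### Proof of Theorem 1 (Minimax Rate)

*Part (c).* The single function $t/\sqrt n$ is admissible, and $EU\ge L^{-3}$ by C1. This proves the lower bound.

For the upper bound, cut $[0,1]$ at the points $k/q$ and at the $k/q$-quantiles of $\mu$. This leaves at most $2q$ open intervals, each of length and $\mu$-mass at most $1/q$. Consider the functions that are polynomials of degree below $r$ on each interval and arbitrary at the cut points. They form a subspace of $L_2(\mu)$ of dimension at most $5rq$; let $\Pi$ be the projection onto it.

On an interval $J$, the squared Taylor remainder is at most $q^{1-2r}\int_J(f^{(r)})^2$. Hence $\|f-\Pi f\|_\mu^2\le q^{-2r}\|f\|_r^2$. For an admissible family, (A1) and (A2) give $\sum_k\langle f_k,e\rangle_\mu^2\le1/n$ for every unit vector $e$. Thus $\rho_n^2\le q^{-2r}+5rq/n$, and we take $q=\lceil n^{1/(2r+1)}\rceil$.

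*Part (b).* An orthogonal change of an admissible family preserves admissibility and $\sum\|f_k\|_\mu^2$. We may therefore assume the $f_k$ are orthogonal in $\mathbb H_r$. For $\theta\in[-1,1]^p$, take $\beta_0=0$ and a Poisson process with mean $\Lambda_\theta(t)=t+f_\theta(t)/4$. Since $\|f_\theta\|_r\le1$ and $r\ge2$, we have $1/2\le\Lambda_\theta'\le3/2$, and the law belongs to $\mathcal P_r(G)$. Moreover,
$$a^TI(\theta)a=\frac n{16}E\sum_j\frac{(\Delta_jf_a)^2}{\Delta_j\Lambda_\theta}\le|a|^2/8.$$
Because $\pi^2+1/8<10$, (A3) bounds the Bayes risk for $\Lambda_\theta(t)$ below by $\sum_kf_k(t)^2/160$. Integrate with respect to $\mu$ and take the supremum over families.

*Part (a).* Let $Y_i\in\mathbb H_1$ interpolate the counts of subject $i$ in the same way as $A_i$. Write $Y_i=e^{\beta_0^TZ_i}A_i\Lambda_0+\varepsilon_i$. Given $\mathcal G$, the $\varepsilon_i$ are independent and centered, and C3 gives $E(\langle\varepsilon_i,g\rangle^2|\mathcal G)\le L\|A_ig\|_1^2$. The solution of S1 is $R\sum e^{-\check\beta^TZ_i}Y_i$. With $c_i=e^{(\beta_0-\check\beta)^TZ_i}-1$,
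$$\tilde\Lambda-\Lambda_0=R\Big(\sum c_iA_i\Lambda_0-\Lambda_0\Big)+R\sum e^{-\check\beta^TZ_i}\varepsilon_i=:E_1+E_2.$$

Let $g_k\in\mathbb H_1$ represent the functional $f\mapsto(\tau_k^+)^{1/2}v_k^TB\mathbf f$. Since $\mathbf f^TB\mathbf f\le\langle f,(I+S)f\rangle$, we have $\langle g_k,Rg_k\rangle\le\tau_k^+$. Hence
$$\|f\|_W^2=\sum\langle g_k,f\rangle^2,\qquad\sum\langle g_k,Rg_k\rangle\le\check\lambda.$$
Use the identity $\|Rg\|_1^2+\sum_i\|A_iRg\|_1^2=\langle g,Rg\rangle$ and the Cauchy–Schwarz inequality to get
$$\|E_1\|_W^2\le\|\Lambda_0\|_1^2\Big(1+\sum c_i^2\Big)\check\lambda\lesssim(1+n|\check\beta-\beta_0|^2)\check\lambda.$$

To handle the dependence of $E_2$ on $\check\beta$, expand the exponential over multi-indices $\alpha$:
$$\|E_2\|_W\le\sum_\alpha\frac{L^{|\alpha|}}{\alpha!}\Big\|R\sum_iZ_i^\alpha\varepsilon_i\Big\|_W=:\check\lambda^{1/2}\,\Xi.$$
By the same identity, the norm indexed by $\alpha$ has conditional second moment at most $L^{2|\alpha|+1}\check\lambda$. Minkowski's inequality gives $E(\Xi^2|\mathcal G)\le Le^{2dL^2}$.

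Put $e=\check\Lambda^{(r)}-\Lambda_0$. Step S3 minimizes a quadratic over a closed convex set containing $\Lambda_0$, so
$$\|e\|_W^2+\check\lambda\|e\|_r^2\le\|\tilde\Lambda-\Lambda_0\|_W^2+\check\lambda L^2.$$
By S2, the left side is at least $\|e\|_{\mu_n}^2$. It is also at least $\check\lambda\|e\|_1^2/4$. Lemma A2 now yields
$$\|e\|_\mu^2\lesssim(\check\lambda+\xi/n)(1+n|\check\beta-\beta_0|^2+\Xi^2).\tag{A5}$$
On $\mathcal E$, condition on $\mathcal G$ and apply Lemmas A1–A3. On $\mathcal E^c$, use $|e|\le2L$. Together with (c), this gives $E\|e\|_\mu^2+E|\check\beta-\beta_0|^2\lesssim\rho_n^2$.

It remains to treat S4. Rescaling admissible families shows that $\rho_{\lceil n/2\rceil}^2\le2\rho_n^2$. Condition on the first half of the sample, and put $g(u)=E\{e^{-\check\beta^TZ}\mathbb N(U)|U=u\}$ and $x_k=\|\check\Lambda^{(k)}-g\|_\mu$. Then $\|g-\Lambda_0\|_\infty\lesssim|\check\beta-\beta_0|$.

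The difference between the average validation losses of orders $k$ and $r$ has mean $x_k^2-x_r^2$. Its variance is at most $C(x_k+x_r)^2/n$, by C3 and boundedness of the candidates. Hence the selected order $k$ satisfies $x_k^2-x_r^2\le\zeta(x_k+x_r)$ for a variable $\zeta\ge0$ with $E\zeta^2\lesssim\bar r/n$. Thus $x_k\le x_r+\zeta$, which proves (a). ∎

### Proof of Theorem 2 (Explicit Rate)

Let $\|\cdot\|_O$ be the Lebesgue $L_2(O)$-norm. For $0<x\le1$, put
$$F(x)=\iint_{u,v\in O,\ |u-v|\le x}\{f(u)-f(v)\}^2du\,dv,\qquad\omega(f,x)=\{F(x)/x\}^{1/2}.$$
This is a seminorm in $f$, with $\omega(f,x)^2\le8\|f\|_O^2$ and $\omega(f,x)\le x\|f'\|_O$.

**Lemma A4.** For nonincreasing $\gamma\ge0$,
$$\omega(f,x)^2\int_0^{1-\sigma}\min(y/x^2,1/y)\gamma(y)dy\le16\iint_{\sigma\le u<v\le1}\frac{\{f(v)-f(u)\}^2}{v-u}\gamma(v-u)\,du\,dv.$$

*Proof.* The function $\gamma(y)/y$ is a mixture of indicators $1\{y<z\}$ with $z\le1-\sigma$. For one such indicator, it suffices to show that $F(x)\le8\max(x/z,x^3/z^3)F(z)$.

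Inserting the midpoint of $u$ and $v$ gives $F(2z)\le8F(z)$, and iteration handles $x\ge z$. If $x\le z$, insert a point averaged over a subinterval of $O$ of length $z$ containing $u$ and $v$. Each of the two resulting terms is at most $(2/z)(2x)F(z)$. ∎

By Lemma A4, (A1), C4, and C5, we have $\omega(f,1/q)^2\lesssim\mathcal I(f)/\Psi(q)$. Let $\Pi_j$ be the $L_2(O)$-projection onto piecewise polynomials of degree below $r$ on $2^j$ equal cells. Comparing $f$ with its cell averages gives
$$\|f-\Pi_jf\|_O^2\lesssim\omega(f,2^{-j})^2\lesssim\mathcal I(f)/\Psi(2^j).\tag{A6}$$
The range of $\Pi_{j+1}-\Pi_j$ has dimension $r2^j$, and each unit vector $e$ in it satisfies $|\langle e,f\rangle_O|\le\|f-\Pi_jf\|_O$. Use (A2) and (A6) on these spaces, and (A1) on the range of $\Pi_0$. Any family with $n\mathcal I(f_a)\lesssim|a|^2$ then satisfies
$$\sum_k\|\Pi_Jf_k\|_O^2\lesssim V_J:=\frac1n\sum_{j=0}^J\frac{2^j}{\Psi(2^j)}.\tag{A7}$$
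Taylor's formula gives $\|f-\Pi_Jf\|_O^2\le4^{-rJ}\|f\|_r^2$. Hence
$$\rho_n^2\lesssim R_*:=\min_J(4^{-rJ}+V_J).$$
Since $\Psi$ is nondecreasing, $R_*$ has the order of the right side of (4).

For the lower bound, let $J\ge0$ be the first index with $V_J\ge4^{-rJ}$. Then $R_*\lesssim4^{-rJ}$; when $J=0$, this uses $\Psi(1)\ge EU\ge L^{-3}$. Take a $C^r$ compactly supported orthonormal wavelet (Daubechies, 1992). After a fixed dyadic dilation and rescaling to $O$, it gives orthogonal functions $\psi_{jk}$, $0\le k<2^j$. Each is supported in the $k$th cell of level $j$, with $\|\psi_{jk}\|_O^2\asymp2^{-j}$ and $\|\psi_{jk}^{(s)}\|_\infty\lesssim2^{js}$ for $s\le r$.

At a given level, at most two of these functions have a nonzero increment over a given gap. Therefore $\sum_k\mathcal I(\psi_{jk})\lesssim\Psi(2^j)$. Consider Poisson processes with $\beta_0=0$ and
$$\Lambda_\theta(t)=t+\sum_{j\le J}b_j\sum_k\theta_{jk}\psi_{jk}(t),\qquad b_j^2=c^2\,\frac{4^{-rJ}}{V_J}\,\frac{2^j}{n\Psi(2^j)},\qquad|\theta_{jk}|\le1.$$
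We have $\sum b_j^2=c^24^{-rJ}$ and $\sum b_j2^{jr}\le2c$. For small $c$, these laws belong to the stated subclass. The diagonal entries of $I(\theta)$ at level $j$ have average at most $Cnb_j^2\Psi(2^j)/2^j\lesssim1$.

By (A3) and Jensen's inequality, the Bayes risks of the $\theta_{jk}$ at each level have average bounded below. Bessel's inequality then bounds the minimax risk below by a constant times $\sum b_j^2\gtrsim R_*$. By Theorem 1(a), that risk is at most $C\rho_n^2\lesssim R_*$. This proves all the assertions. ∎

### Verification of (7)

Let $\phi_1,\ldots,\phi_{rp}$ be an orthonormal basis of the piecewise polynomials of degree below $r$ on $p$ equal cells of $[0,1]$. Define $e_{j\nu}(T_k)=\sqrt m\,\phi_\nu(V)1\{k=j\}$. These $rpm$ functions are orthonormal in $L_2(\mu)$, and (A1) gives $\langle e_{j\nu},f\rangle_\mu^2\le\mathcal I(f)/m$. As in Theorem 1(c), $\rho_n^2\lesssim(pm)^{-2r}+p/n$.

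Conversely, fix a nonzero smooth $\varphi$ supported in $(0,1)$. Define $f_k(T_j)=b\varphi(pV-k)$ for $0\le k<p$, with $f_k=0$ on $[0,1/2]$. Only the first increment can be nonzero, so $\mathcal I(f_a)\lesssim b^2|a|^2/p$. Also $\sum\|f_k\|_r^2\asymp b^2(pm)^{2r}$ and $\sum\|f_k\|_\mu^2\asymp b^2$. Hence $\rho_n^2\gtrsim\min\{(pm)^{-2r},p/n\}$. Take $p=\lceil(n/m^{2r})^{1/(2r+1)}\rceil$ and use $\rho_n^2\gtrsim1/n$. ∎

### Proof of Theorem 3 (Rate of the Spline Likelihood Estimator)

Constants may now depend on the law and on $l$. After enlarging $L$, C6 implies C5 with $\gamma(y)=cy^{\kappa-1}$. It also gives $\Psi(q)\asymp q^{1-\kappa}$ for $\kappa<1$ and $\Psi(q)\asymp\log(eq)$ for $\kappa=1$. Theorem 2 yields (5), and the stated $q$ satisfies $\rho_n^2\asymp q^{-2r}\asymp q/\{n\Psi(q)\}$. Put
$$\delta=(q/n)^{1/2},\qquad D_q=q^3/\Psi(q),\qquad\epsilon_n=D_q^{1/2}\delta\asymp q^{3/2-r}.$$
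Since $r\ge2$, we have $\epsilon_n\to0$ and $\epsilon_n\delta\lesssim\Psi(q)^{-1/2}\delta\asymp\rho_n$.

We use two standard facts about the spline space $\mathcal S_q$ (Schumaker, 1981, Chapters 4 and 6).

- For $p\in\{2,\infty\}$ and $1\le k\le l$, a quasi-interpolant $s\in\mathcal S_q$ of $f$ satisfies $\|f-s\|_{L_p}+q^{-1}\|f'-s'\|_{L_p}\lesssim q^{-k}\|f^{(k)}\|_{L_p}$.
- Each B-spline coefficient of a spline is bounded by a constant times the supremum of its absolute value on the support of that basis function.

*Step 1: The information norm.* Let $\ell_\theta$ be one subject's term in (2), with $\theta=(\beta,s)$ and $s=\log\Lambda$. Its negative second derivative in the direction $h=(b,f)$ is
$$H_\theta(h)=\sum_{j\ge2}\frac{\Delta_j\mathbb N\,(\Delta_jf)^2}{4\sinh^2(\Delta_js/2)}+e^{\beta^TZ+s(T_K)}\{b^TZ+f(T_K)\}^2.\tag{A8}$$
In particular, $\ell_\theta$ is concave. We use the same symbol for a quadratic form and its bilinear form. The mean $\mathcal J=PH_{\theta_0}$ is
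$$\mathcal J(h)=\mathcal D(f)+E\big[e^{\beta_0^TZ}\Lambda_0(T_K)\{b^TZ+f(T_K)\}^2\big],$$
where
$$\mathcal D(f)=\iint_{\sigma\le u<v\le1}k(u,v)(v-u)^{\kappa-2}\{f(v)-f(u)\}^2du\,dv,$$
$$k(u,v)=E\{e^{\beta_0^TZ}w(u,v,Z)\}\frac{\Lambda_0(u)\Lambda_0(v)(v-u)}{\Lambda_0(v)-\Lambda_0(u)}.$$
The function $k$ is bounded away from zero, and it is Lipschitz because $\Lambda_0''$ is bounded.

By C4 and boundedness of $K$, the time $T_K$ has a bounded density. With $\bar f$ the average of $f$ on $O$, we have $\|f-\bar f\|_O^2\lesssim\mathcal D(f)$, and hence $E(b^TZ+\bar f)^2\lesssim\mathcal J(h)$. By C1, $\operatorname{Var}(Z)$ is nonsingular. Writing $\|h\|_O^2=|b|^2+\|f\|_O^2$, we conclude that
$$\|h\|_{\mathcal J}^2:=\mathcal J(h)\asymp\|h\|_O^2+\mathcal D(f)\asymp|b|^2+\mathcal I(f).$$
Let $\mathbb V$ be the Hilbert space on which this norm is finite, and let $\mathbb V_q=\mathbb R^d\times\mathcal S_q$.

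An increment of length $y$ has squared $L_2$-norm at most $\min(4\|f\|_O^2,y^2\|f'\|_O^2)$. Therefore
$$\mathcal D(f)\lesssim\Psi(q)(\|f\|_O^2+q^{-2}\|f'\|_O^2).\tag{A9}$$
Equivalence of norms for polynomials on each cell gives $\|f'\|_\infty^2\lesssim q^3\omega(f,1/q)^2$ on $\mathcal S_q$. By Lemma A4,
$$\|h\|_*:=|b|+\|f\|_\infty+\|f'\|_\infty\lesssim D_q^{1/2}\|h\|_{\mathcal J},\qquad h\in\mathbb V_q.\tag{A10}$$

*Step 2: Bias.* We claim that every $e\in\mathbb V$ that is $\mathcal J$-orthogonal to $\mathbb V_q$ satisfies
$$\|e\|_O\lesssim\Psi(q)^{-1/2}\|e\|_{\mathcal J}.\tag{A11}$$
We use Aubin–Nitsche duality. Regularity of the dual solution comes from the variational comparison of Savaré (1998), which Borthagaray and Nochetto (2023) applied to fractional operators.

Let $(b^*,g)\in\mathbb V$ represent the functional $h\mapsto\langle e,h\rangle_O/\|e\|_O$ in the inner product $\mathcal J$. Then $\|(b^*,g)\|_{\mathcal J}\lesssim1$. Testing against $(0,f)\in\mathbb V$ shows that $|\mathcal D(g,f)|\lesssim\|f\|_O$.

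Fix a smooth probability density $\varphi$ supported in the interior of $O$. For $x\le1/2$, put
$$g_x(t)=\int g\{(1-x)t+xy\}\varphi(y)\,dy.$$
Its derivative is $-(1-x)x^{-1}\int[g\{(1-x)t+xy\}-g(t)]\varphi'(y)dy$. The Cauchy–Schwarz inequality gives
$$\|g-g_x\|_O+x\|g_x'\|_O\lesssim\omega(g,x).\tag{A12}$$
Each map $t\mapsto(1-x)t+xy$ sends $O$ into itself and moves points by at most $x$. A change of variables, the Lipschitz property of $k$, and Jensen's inequality give $\mathcal D(g_x)\le(1+Cx)\mathcal D(g)$. Consequently,
$$\mathcal D(g-g_x)=\mathcal D(g_x)-\mathcal D(g)+2\mathcal D(g,g-g_x)\lesssim x+\omega(g,x).\tag{A13}$$

For $0<\eta<1$, split $g=g_x+(g-g_x)$ and apply (A12), (A13), and Lemma A4:
$$\omega(g,\eta x)\lesssim\eta\,\omega(g,x)+\Big\{\frac{x+\omega(g,x)}{\Psi(1/(\eta x))}\Big\}^{1/2}\lesssim\eta\,\omega(g,x)+\eta x+\frac1{\eta\Psi(1/(\eta x))}.$$
Let $\chi(x)=\omega(g,x)\Psi(1/x)$. Since $\Psi(y)\lesssim y$ and $\Psi(y/\eta)\lesssim\eta^{\kappa/2-1}\Psi(y)$, we obtain
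$$\chi(\eta x)\le C\eta^{\kappa/2}\chi(x)+C/\eta.$$
Fix $\eta$ so that $C\eta^{\kappa/2}\le1/2$. As $\chi\lesssim1$ on $[\eta/2,1/2]$, iteration gives $\chi\lesssim1$ on $(0,1/2]$.

Now take $x=1/q$. By (A12) and (A13), $\mathcal J((0,g-g_x))\lesssim1/\Psi(q)$ and $q^{-1}\|g_x'\|_O\lesssim1/\Psi(q)$. By (A9), the quasi-interpolant $s$ of $g_x$ also satisfies $\mathcal J((0,g_x-s))\lesssim1/\Psi(q)$. Orthogonality gives $\|e\|_O=\mathcal J((0,g-s),e)$, and (A11) follows.

*Step 3: Score and Hessian.* Let $h_1,\ldots,h_p$ be a $\mathcal J$-orthonormal basis of $\mathbb V_q$, so $p\asymp q$. Apply (A7) to the function components divided by $\sqrt n$, with $2^J\asymp q$. Apply (A6) to their remainders and (A2) to the $b$-components. This gives $\sum\|h_k\|_O^2\lesssim q/\Psi(q)$.

The score at the truth is
$$\dot\ell_{\theta_0}(h)=\sum_j(\Delta_j\mathbb N-e^{\beta_0^TZ}\Delta_j\Lambda_0)\{b^TZ+\Delta_j(\Lambda_0f)/\Delta_j\Lambda_0\}.$$
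It is centered, and C3 bounds its variance by $C\mathcal J(h)$. Thus $\zeta=\sum_kh_k\,\mathbb P_n\dot\ell_{\theta_0}(h_k)$ satisfies $E\mathcal J(\zeta,h)^2\lesssim\mathcal J(h)/n$ on $\mathbb V_q$. Taking traces,
$$E\|\zeta\|_{\mathcal J}^2\lesssim\delta^2,\qquad E\|\zeta\|_O^2\lesssim n^{-1}\sum\|h_k\|_O^2\lesssim\rho_n^2.\tag{A14}$$

Let $s_q$ be the quasi-interpolant of $s_0=\log\Lambda_0$, and put $e_q=(0,s_q-s_0)$ and $h_0=e_q/\delta$. By (A9), $\|e_q\|_{\mathcal J}\lesssim\delta$. Also $\|e_q\|_*\lesssim q^{1-r}\lesssim\epsilon_n$.

By (A2), (A8), and (A10), the variable $X=\sum_{k=0}^pH_{\theta_0}(h_k)$ has the form $a_0+\sum_{j\ge2}a_j\Delta_j\mathbb N$. Its coefficients depend only on $(K,T,Z)$ and satisfy $0\le a_j\lesssim D_q$. Hence C3 gives $EX^2\lesssim D_qEX\lesssim D_qq$. Since $H_{\theta_0}$ is nonnegative,
$$E\sum_{k,k'=0}^p\{(\mathbb P_n-P)H_{\theta_0}(h_k,h_{k'})\}^2\le EX^2/n\lesssim\epsilon_n^2.$$

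If $\|\theta-\theta_0\|_*=O(\epsilon_n)$, every weight in (A8) changes by a factor $1+O(\epsilon_n)$, because $s_0'$ is bounded away from zero. Integrating the Hessian along a segment therefore gives, for each fixed $M$,
$$\mathbb P_n\dot\ell_{\theta_0+e_q+h}(h')=\mathcal J(\zeta-e_q-h,h')+O_p(\epsilon_n\delta)\|h'\|_{\mathcal J},\tag{A15}$$
uniformly over $h,h'\in\mathbb V_q$ with $\|h\|_{\mathcal J}\le M\delta$.

*Step 4: Conclusion.* Throughout this ball, $\|s'-s_0'\|_\infty\to0$. The B-splines sum to one, so the second spline fact shows that each B-spline coefficient of $s'$ is within $o(1)$ of a value of $s_0'$. These coefficients are therefore positive for large $n$. They are positive multiples of the successive differences of the coefficients of $s$. Thus the whole ball is strictly feasible.

Take $h'=h$ in (A15). By (A14), with probability arbitrarily close to one for large $M$ and $n$, the radial derivative is negative on the boundary of the ball. By concavity, the maximum of (2) is then attained, every maximizer lies inside the ball, and its gradient vanishes. Let $P_q$ be the $\mathcal J$-projection onto $\mathbb V_q$. Equation (A15) gives
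$$\hat\theta-\theta_0=\zeta+(e_q-P_qe_q)+u_n,\qquad\|u_n\|_{\mathcal J}=O_p(\epsilon_n\delta).$$
By (A14), (A11), and $\epsilon_n\delta\lesssim\rho_n$, all three terms are $O_p(\rho_n)$ in $\|\cdot\|_O$. Since $\hat s$ is uniformly bounded on the ball and $\mu$ has a bounded density, $d_0(\hat\vartheta_n,\vartheta_0)=O_p(\rho_n)$. ∎
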